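\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{On the VC-Dimension of Binary Covering Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the least VC-dimension of a binary code of length $n$ and covering radius at most one is exactly $\lfloor n/2\rfloor$. Equivalently, allowing one changed bit per codeword can raise the VC-dimension from $D$ to $2D+1$, and no further. For larger radii we construct covering codes from halfspaces and analyze them by last-passage percolation. It follows that at least $2d+2t+(2\sqrt2-o(1))\sqrt{dt}$ points in $\RR^d$ are needed to guarantee a Radon partition with tolerance $t$, provided that $t=O(d)$ and $t/d^{3/5}\to\infty$. If also $t\le d$, this determines the excess over $2d$ to within a factor $O(\sqrt{\log(2d/t)})$.
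\end{abstract}

\section{Introduction}\label{sec:intro}
A binary code of length $n$ is a nonempty set $\cC\subseteq\{\pm1\}^n$. It \emph{shatters} a set $I\subseteq[n]:=\{1,\dots,n\}$ if its projection $\cC|_I$ contains all $2^{|I|}$ patterns, and $\VC(\cC)$ denotes the size of a largest shattered set. The \emph{blow-up} $\cC^{+t}$ consists of all words within Hamming distance $t$ of a codeword. The \emph{covering radius} of $\cC$ is the least $t$ with $\cC^{+t}=\{\pm1\}^n$.

Hu, Weinberger and Shayevitz~\cite{HWS} studied the rates of codes with large minimum distance and small VC-dimension. They suggested enlarging such a code inside the Hamming balls around its codewords and then applying the Sauer--Shelah lemma, and they left open how the growth of the VC-dimension could be controlled. They also asked for useful structured sets other than constant-weight and Markov-type sets. Here we study that growth when whole balls are added. Let
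\[
B(D,t):=\max\{\VC(\cC^{+t}):\ \VC(\cC)\le D\},
\]
the maximum being over codes of all lengths. The blow-up $\cC^{+t}$ shatters $I$ exactly when $\cC|_I$ has covering radius at most $t$. Hence $B(D,t)$ is also the largest length of a code with VC-dimension at most $D$ and covering radius at most $t$, and the problem is the covering counterpart of the packing problem of~\cite{HWS}. The effect of a few changes per word on the VC-dimension has also come up in learning theory~\cite{BHMS}.

The problem has a classical geometric case. A \emph{halfspace code of rank $r$} is defined by nonzero vectors $v_1,\dots,v_n\in\RR^r$. Its codewords are the sign vectors of $(\langle v_i,w\rangle)_{i\in[n]}$, over all $w$ for which no entry vanishes. Any $r+1$ of the vectors are linearly dependent, so the VC-dimension is at most $r$. Let $H(r,t)$ be the largest length of such a code with covering radius at most $t$; thus $H(r,t)\le B(r,t)$. A partition of a finite set in $\RR^d$ into two parts is a \emph{Radon partition with tolerance $t$} if the convex hulls of the parts still meet after any $t$ or fewer points are deleted. Let $N(d,t)$ be the least $N$ such that every set of $N$ points has such a partition. Then $N(d,t)=H(d+1,t)+1$ (Fact~\ref{fact:radon}).

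Larman~\cite{Larman} proved $N(d,1)\le 2d+3$. Whether equality always holds is equivalent to McMullen's problem on projective images of point sets, and the best lower bound is $5d/3+O(1)$, due to Ram\'irez Alfons\'in~\cite{RA}. For $2\le t=O(d)$, the best lower bounds known to us are $2d+t+O(1)$, by Garc\'ia-Col\'in and Larman~\cite{GCL}, and $d+2t+O(1)$, by Sober\'on~\cite{Sob15}. Sober\'on~\cite{Sob18} also proved $N(d,t)\le 2t+\tilde O(\sqrt{dt}+d)$, where $\tilde O$ hides logarithmic factors.

We prove two main results. The first (Theorem~\ref{thm:one}) is exact:
\[
B(D,1)=2D+1\qquad\text{for every }D\ge0.
\]
The factor $2$ is approached even by codes of positive rate and positive relative distance (Corollary~\ref{cor:good}). The second (Theorem~\ref{thm:circle}) gives
\[
N(d,t)\ge 2d+2t+(2\sqrt2-o(1))\sqrt{dt}
\qquad\text{if } t=O(d)\text{ and } t/d^{3/5}\to\infty .
\]
So in this range the correction to $2d$ is at least of order $\sqrt{dt}$, where the earlier constructions gave order $t$. For $t\le d$, counting shows that it is $O(\sqrt{dt\log(2d/t)})$. For smaller $t$, down to a constant, we obtain a correction of order at least $t^{4/3}$ (Theorem~\ref{thm:all}).

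Section~\ref{sec:upper} records the upper bounds, which are standard. Section~\ref{sec:lower} contains the constructions. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} lists what remains open.

\section{Upper Bounds}\label{sec:upper}
The first bound is the usual argument with disjoint witnesses; compare~\cite[Section 6]{Sob18}.

\begin{lemma}\label{lem:disjoint}
$B(D,t)\le (t+1)(D+1)-1$.
\end{lemma}
\begin{proof}
A longer code has $t+1$ disjoint sets of $D+1$ coordinates. If its VC-dimension is at most $D$, it misses a pattern on each of them. A word containing all these patterns is at distance at least $t+1$ from the code.
\end{proof}

The second combines sphere covering with the Sauer--Shelah lemma~\cite{Sauer,Shelah}, by which $\VC(\cC)\le D$ implies $|\cC|\le\sum_{i\le D}\binom ni$. We write $h$ for the binary entropy function.

\begin{lemma}\label{lem:count}
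If $1\le t\le D$, then $B(D,t)\le 2D+\sqrt{20Dt\ln(10eD/t)}$.
\end{lemma}
\begin{proof}
Let $n=B(D,t)$. We may assume $n>2D$. The balls of radius $t$ around the codewords cover the cube, so
\begin{equation}\label{eq:count}
2^n\le \sum_{i\le D}\binom ni\cdot\sum_{i\le t}\binom ni\le 2^{n(h(D/n)+h(t/n))}.
\end{equation}
Since $t\le D$ and $h(1/10)<1/2$, this gives $n<10D$. By Hoeffding's inequality the first sum is at most $2^ne^{-(n-2D)^2/(2n)}$, and the second is at most $(en/t)^t$. Therefore $(n-2D)^2\le 2nt\ln(en/t)\le 20Dt\ln(10eD/t)$.
\end{proof}

These bounds apply to Radon partitions through the following translation.

\begin{fact}\label{fact:radon}
$N(d,t)=H(d+1,t)+1$.
\end{fact}
\begin{proof}
Identify the partitions of $p_1,\dots,p_n\in\RR^d$ with words. Two finite sets have disjoint convex hulls exactly when an affine function separates them strictly. Hence a partition fails to have tolerance $t$ exactly when it lies within distance $t$ of the halfspace code of the vectors $(p_i,1)$.

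Conversely, let $v_1,\dots,v_n\in\RR^{d+1}$ define a code of covering radius at most $t$. A small perturbation of the vectors loses no codeword, so we may assume that no two are parallel. Choose a linear functional $f$ that vanishes on none of them, and replace $v_i$ by $v_i/f(v_i)$. This only negates some coordinates of the code, and it yields $n$ distinct points in an affine space of dimension $d$. So $H(d+1,t)$ is the largest size of a set with no partition of tolerance $t$. Having no such partition is inherited by subsets, and the formula follows.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Both constructions read a word from left to right while keeping a counter. Each symbol is compared with a prediction, and the counter is charged when the prediction fails. A constant prediction gives a Hamming ball, and predicting the previous symbol gives the words with few switches used in~\cite{HWS}. We let the prediction depend on the counter as well. One changed symbol can then alter all later predictions.

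\subsection{Reflection Codes}
Put $\sgn(s)=1$ for $s\ge0$ and $\sgn(s)=-1$ for $s<0$. With a word $\bfx$ we associate the walk
\begin{equation}\label{eq:walk}
s_0=0,\qquad s_i=s_{i-1}+\sgn(s_{i-1})\,x_i .
\end{equation}
This is the discrete form of Tanaka's equation $dS=\sgn(S)\,dX$. The \emph{reflection code} is
\[
\cR_D:=\{\bfx\in\{\pm1\}^{2D+1}:\ s_{2D+1}<0\}.
\]

\begin{lemma}\label{lem:reflVC}
$\VC(\cR_D)\le D$.
\end{lemma}
\begin{proof}
Let $I\subseteq[2D+1]$ have $D+1$ elements. Define a second walk by $u_0=0$, with $u_i=u_{i-1}+1$ for $i\in I$ and $u_i=u_{i-1}-1$ otherwise. It ends at $u_{2D+1}=1$. Let $\bfx$ be any word with
\begin{equation}\label{eq:pattern}
x_i=\sgn(u_{i-1})\qquad\text{for all } i\in I .
\end{equation}
We show by induction that $s_i\ge u_i$. The numbers $s_{i-1}$ and $u_{i-1}$ have the same parity. If $s_{i-1}\ge u_{i-1}+2$, then $s_i\ge u_i$ whatever the two steps are. Suppose $s_{i-1}=u_{i-1}$. If $i\notin I$, then $u$ steps down. If $i\in I$, then $s$ steps up by~\eqref{eq:pattern}. In both cases $s_i\ge u_i$.

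Thus $s_{2D+1}\ge1$ and $\bfx\notin\cR_D$. The pattern~\eqref{eq:pattern} is missing from $\cR_D|_I$.
\end{proof}

\begin{lemma}\label{lem:reflcover}
Every word is within distance one of $\cR_D$.
\end{lemma}
\begin{proof}
Let $\bfx\notin\cR_D$. The length is odd, so $s_{2D+1}>0$. Let $p-1$ be the last time at which $s$ vanishes. Then $x_p=1$, and $s_i>0$ for all $i\ge p$. Negate $x_p$ and let $s'$ be the new walk, so that $s'_p=-1=-s_p$. If $i>p$ and $s'_{i-1}=-s_{i-1}<0$, then $s'_i=s'_{i-1}-x_i=-s_i$. Hence $s'_{2D+1}<0$.
\end{proof}

\begin{theorem}\label{thm:one}
For every $D\ge0$ we have $B(D,1)=2D+1$. The least VC-dimension of a code of length $n$ and covering radius at most one is $\lfloor n/2\rfloor$.
\end{theorem}
\begin{proof}
The first statement follows from Lemmas~\ref{lem:disjoint}, \ref{lem:reflVC} and~\ref{lem:reflcover}. Deleting a coordinate increases neither the VC-dimension nor the covering radius. So a code of length $n$, covering radius at most one and VC-dimension at most $D$ exists exactly when $n\le 2D+1$.
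\end{proof}

The blow-up in~\cite{HWS} is meant for codes of large minimum distance. That assumption alone does not prevent the doubling.

\begin{corollary}\label{cor:good}
For every $\varepsilon>0$ there are $R,\delta>0$ and codes $\cC$ of arbitrarily large length $n$, rate at least $R$ and minimum distance at least $\delta n$, with $\VC(\cC^{+1})\ge(2-\varepsilon)\VC(\cC)$.
\end{corollary}
\begin{proof}
Fix $b\ge4$, and put $q=2^b$ and $k=\lceil(2D+1)/b\rceil$. For large $D$, the Gilbert--Varshamov bound gives a linear code over $\mathbb F_q$ of length $4k$, dimension $k$ and minimum distance at least $2k$. Replace each symbol by the $q$ bits that indicate its value. Each coordinate of the resulting binary code records whether the message satisfies a certain affine equation. On a shattered set the equations can all hold, and each can fail while the others hold. Their linear parts are therefore independent, and the VC-dimension is at most $k$.

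Append distinct words of this code to the words of $\cR_D$, and call the result $\cC$. Its length is $2D+1+4kq=O_b(D)$, and its minimum distance is at least $4k$. By Lemma~\ref{lem:reflcover} it has at least $2^{2D+1}/(2D+2)$ words, and $\cC^{+1}$ shatters the first $2D+1$ coordinates. Finally $\VC(\cC)\le D+k$, and $(2D+1)/(D+k)\to 2b/(b+2)$ as $D\to\infty$. Take $b$ large.
\end{proof}

\subsection{Staircase Codes}
Let $A=(a_{ij})\in\{\pm1\}^{n\times r}$. The \emph{staircase code} $\cL(A)$ consists of the words
\[
x_i=\epsilon_{j(i)}\,a_{i,j(i)}\qquad(i\in[n]),
\]
where $j:[n]\to[r]$ is nondecreasing and $\epsilon\in\{\pm1\}^r$. These are topes of a Lawrence oriented matroid~\cite{LW}, the family on which the constructions of~\cite{RA,GCL} are also based. Those papers design the matrix, whereas we choose it at random. The realizability of this family is known, and we include a short proof.

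\begin{lemma}\label{lem:realize}
$\cL(A)$ is contained in a halfspace code of rank $r$.
\end{lemma}
\begin{proof}
Let $v_i=(a_{il}4^{2il})_{l\in[r]}$. Given $j(\cdot)$ and $\epsilon$, put $\theta_l=|\{i:j(i)<l\}|$ and $w_l=\epsilon_l\,4^{-\sum_{m=2}^l(2\theta_m+1)}$. In $\langle v_i,w\rangle$, the ratio of the absolute values of terms $l$ and $l-1$ is $4^{2i-2\theta_l-1}$. This is at least $4$ if $l\le j(i)$ and at most $1/4$ otherwise. So the other terms add up in absolute value to at most $2/3$ of term $j(i)$, whose sign is $x_i$.
\end{proof}

Let $W_{j,k}$, for $j,k\ge1$, be independent with $\Pr\{W_{j,k}=m\}=2^{-m}$ for $m\ge1$. The \emph{last-passage time} $G(\mu,k)$ is the largest total weight of an up-right lattice path from $(1,1)$ to $(\mu,k)$. Equivalently,
\begin{equation}\label{eq:lpp}
G(j,k)=\max\{G(j-1,k),\,G(j,k-1)\}+W_{j,k},
\end{equation}
with $G(0,k)=G(j,0)=0$. The weights have mean $2$ and variance $2$. We use two known limit theorems.

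\begin{lemma}\label{lem:known}
\begin{enumerate}[(i)]
\item \textup{(\cite{JPS},~\cite[Theorem 1.1]{Joh})} If $\mu,k\to\infty$ and $\mu/k$ has a finite positive limit, then $G(\mu,k)/(2\mu+2k+2\sqrt{2\mu k})\to1$ in probability.
\item \textup{(\cite{GW,Bar,GTW})} If $k$ is fixed and $\mu\to\infty$, then $(G(\mu,k)-2\mu)/\sqrt{2\mu}$ converges in distribution to the largest eigenvalue $\Lambda_k$ of a $k\times k$ GUE matrix with entries of unit variance. Moreover, $\Lambda_k/\sqrt k\to2$ in probability as $k\to\infty$.
\end{enumerate}
\end{lemma}

The next lemma connects these times with staircase codes. The second half of its proof is the standard correspondence between exclusion processes and last-passage percolation.

\begin{lemma}\label{lem:dist}
Fix $\bfy\in\{\pm1\}^T$, and let $A$ be uniform in $\{\pm1\}^{T\times\mu}$. For all integers $k,\ell\ge1$,
\[
\Pr\{\dist(\bfy,\cL(A))\ge \ell k\}\le \Pr\{G(\mu,k)\le T\}^{\ell}.
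\]
\end{lemma}
\begin{proof}
Expose the rows of $A$ in order. After row $i$ we keep, for each $j\in[\mu]$, a candidate consisting of a nondecreasing map $[i]\to[j]$ and signs $\epsilon_1,\dots,\epsilon_j$. Let $e_j(i)$ be the number of disagreements between the word it defines and $y_1\cdots y_i$. Initially all signs are $1$ and $e_j(0)=0$.

At row $i$ there are two ways to form candidate $j$, both sending $i$ to column $j$. We can extend the old candidate $j$, at a cost $\omega_{ij}\in\{0,1\}$ that equals $1$ when $\epsilon_ja_{ij}\ne y_i$. If $j\ge2$, we can instead extend the old candidate $j-1$ and choose $\epsilon_j=a_{ij}y_i$, at no cost. We take the cheaper result, preferring the first in a tie. With $e_0\equiv\infty$ this gives
\[
e_j(i)=\min\{e_j(i-1)+\omega_{ij},\ e_{j-1}(i-1)\}.
\]
The old candidates depend only on earlier rows, so the $\omega_{ij}$ are independent fair bits. We continue the recursion beyond time $T$ with further such bits.

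By induction, each $e_j$ is nondecreasing in time and $e_j\le e_{j-1}$. It increases by one at time $i$ exactly when $\omega_{ij}=1$ and $e_{j-1}(i-1)>e_j(i-1)$. Let $\tau(j,k)$ be the first time at which $e_j\ge k$. Then $\tau(j,k)$ is the first $i>\max\{\tau(j-1,k),\tau(j,k-1)\}$ with $\omega_{ij}=1$. Determine these times in lexicographic order of $(j,k)$. Each wait then reads only bits that have not been read before, so the waits are independent and distributed as $W_{j,k}$. By~\eqref{eq:lpp}, the array $\tau$ has the law of $G$.

Since $\dist(\bfy,\cL(A))\le e_\mu(T)$, the left side of the lemma is at most $\Pr\{G(\mu,\ell k)\le T\}$. Cutting the rectangle into $\ell$ strips shows that $G(\mu,\ell k)$ is at least the maximum of $\ell$ independent copies of $G(\mu,k)$.
\end{proof}

Lemma~\ref{lem:dist} concerns a single word, and we must cover all $2^n$ of them. A few spare columns will give each word many independent attempts.

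\begin{theorem}\label{thm:circle}
Along any sequence of pairs $(r,t)$ with $t=O(r)$ and $t/r^{3/5}\to\infty$,
\[
B(r,t)\ \ge\ H(r,t)\ \ge\ 2r+2t+(2\sqrt2-o(1))\sqrt{rt}.
\]
Hence $N(d,t)\ge 2d+2t+(2\sqrt2-o(1))\sqrt{dt}$ if $t=O(d)$ and $t/d^{3/5}\to\infty$.
\end{theorem}
\begin{proof}
The hypotheses force $r\to\infty$. Fix $0<c<c'<2\sqrt2$. It suffices to show that $H(r,t)\ge2r+2t+c\sqrt{rt}$ eventually. Passing to subsequences, we may assume $t/r\to\beta\in[0,\infty)$. Choose a small constant $\xi>0$ and then a large constant integer $k$. Set
\begin{gather*}
L=\Big\lfloor\frac{t}{(1+\xi)k}\Big\rfloor,\qquad
K=4\big(\lfloor r/L\rfloor+k\big),\qquad
\mu=\Big\lfloor\frac{r}{L+K}\Big\rfloor,\\
T=\big\lfloor 2\mu+2k+c'\sqrt{\mu k}\big\rfloor,\qquad n=LT .
\end{gather*}
Then $T\le(2+\sqrt2)(\mu+k)<K$. Also $K=O(r/t)$, so $K/L=O(r/t^2)\to0$.

\emph{One block.} Put $\lambda=4^{1/\xi}$. We claim that if $k$ is large enough, then eventually
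\begin{equation}\label{eq:small}
\Pr\{G(\mu,k)\le T\}\le\frac1{2\lambda}.
\end{equation}
If $\beta>0$, then $\mu$ is eventually within $2$ of $(1+\xi)k/\beta$, and the claim follows from Lemma~\ref{lem:known}(i) because $c'<2\sqrt2$. If $\beta=0$, then $\mu\to\infty$ and $(T-2\mu)/\sqrt{2\mu}\to c'\sqrt{k/2}$. By Lemma~\ref{lem:known}(ii), the upper limit of the probability is at most $\Pr\{\Lambda_k\le c'\sqrt{k/2}\}$. This tends to $0$ as $k\to\infty$, because $c'/\sqrt2<2$.

\emph{All words.} Let $A$ be uniform in $\{\pm1\}^{n\times r}$. Cut its rows into $L$ consecutive blocks of size $T$, and its first $(L+K)\mu$ columns into consecutive groups of size $\mu$. For $b\in[L]$ and $g\in[K]$, let $A_{b,g}$ be the submatrix in row block $b$ and column group $b+g$. These $LK$ submatrices are disjoint. For fixed $g$ their column groups increase with $b$, so
\[
\cL(A_{1,g})\times\cdots\times\cL(A_{L,g})\subseteq\cL(A).
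\]

Fix a word $\bfy$ with blocks $\bfy_1,\dots,\bfy_L$, and put $Z_{b,g}=\lfloor\dist(\bfy_b,\cL(A_{b,g}))/k\rfloor$. These variables are independent. By Lemma~\ref{lem:dist} and~\eqref{eq:small} we have $\Pr\{Z_{b,g}\ge\ell\}\le(2\lambda)^{-\ell}$, and hence $\mathbf E\,\lambda^{Z_{b,g}}\le2$. Markov's inequality gives, for each $g$,
\[
\Pr\Big\{\sum_{b=1}^L Z_{b,g}>\xi L\Big\}\le 2^L\lambda^{-\xi L}=2^{-L}.
\]
If the sum is at most $\xi L$ for some $g$, then $\dist(\bfy,\cL(A))\le(1+\xi)kL\le t$. Therefore
\[
\Pr\{\dist(\bfy,\cL(A))>t\}\le2^{-KL}<2^{-n}.
\]
By the union bound, some $\cL(A)$ has covering radius at most $t$. Lemma~\ref{lem:realize} now gives $H(r,t)\ge n$.

\emph{The length.} We have $n\ge2L\mu+2Lk+c'\sqrt{L\mu\cdot Lk}-L$, where
\[
L\le\frac tk,\qquad Lk\ge\frac{t}{1+\xi}-k,\qquad L\mu\ge r-\frac{rK}{L}-L .
\]
The assumption $t/r^{3/5}\to\infty$ gives $rK/L=O(r^2/t^2)=o(\sqrt{rt})$. Thus
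\[
n\ge2r+\frac{2t}{1+\xi}-\frac{3t}{k}+c'\sqrt{\frac{(r-t/k)\,t}{1+\xi}}-o(\sqrt{rt}).
\]
Since $t=O(\sqrt{rt})$, this eventually exceeds $2r+2t+c\sqrt{rt}$ if $\xi$ was chosen small enough and $k$ large enough. The statement about $N(d,t)$ follows from Fact~\ref{fact:radon}.
\end{proof}

In the normalization of coding theory the bound reads as follows.

\begin{corollary}\label{cor:rate}
For every fixed $\rho\in(0,\frac12)$ there are halfspace codes of lengths $n\to\infty$, with covering radius at most $(\rho+o(1))n$ and VC-dimension at most $\big(\frac12-\sqrt{\rho(1-\rho)}+o(1)\big)n$.
\end{corollary}
\begin{proof}
For $\alpha=\frac12-\sqrt{\rho(1-\rho)}$ we have $\sqrt{2\alpha}+\sqrt\rho=\sqrt{1-\rho}$. Squaring gives $2\alpha+2\rho+2\sqrt{2\alpha\rho}=1$. Apply Theorem~\ref{thm:circle} with $r=\lfloor\alpha m\rfloor$, $t=\lfloor\rho m\rfloor$ and $m\to\infty$.
\end{proof}

\subsection{Small Radii}
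When $t$ is too small for Theorem~\ref{thm:circle}, we apply that theorem to a short segment and cover the remaining coordinates with boundedly many changes. The construction of~\cite{GCL} does the latter with two changes. We prove a version with four, which is enough here and follows from the walk~\eqref{eq:walk}.

\begin{lemma}\label{lem:four}
$H(r,4)\ge2r-3$ for every $r\ge3$.
\end{lemma}
\begin{proof}
Put $m=2r-4$ and index the coordinates by $0,\dots,m$. Given $\bfx$, let $y_i=x_{i-1}x_i$, and let $s$ be the walk~\eqref{eq:walk} of $y_1\cdots y_m$. Define $A$ by $a_{0j}=1$ and $a_{ij}=-\sgn(2j-i-1)\,a_{i-1,j}$.

Suppose first that $s_m\le2$. The map $j(i)=1+(i+s_i)/2$ is nondecreasing, with values in $[r]$. If $j(i)=j(i-1)=j$, then step $i$ goes down from $s_{i-1}=2j-i-1$, so $y_i=-\sgn(2j-i-1)$. Hence $x_ia_{ij}$ is constant on each set $\{i:j(i)=j\}$, and $\bfx\in\cL(A)$.

Otherwise $s_m\ge4$, since $m$ is even. It remains to make the walk end below zero by at most four changes in $\bfx$. Let $p-1$ be the last zero of $s$. Then $m\ge p+3$, we have $s_i=s_{i-1}+y_i>0$ for $i\ge p$, and $y_p=y_{p+1}=1$. Negating $x_p,\dots,x_{q-1}$ negates $y_p$ and $y_q$ and no other $y_i$. Write $s'$ for the resulting walk.

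If $y_q=-1$ for some $q\in\{p+2,p+3\}$, use this $q$. Then $s'_i=-s_i$ for $p\le i<q$, and $s'_i=-s_i-2$ for $i\ge q$, as required.

If not, use $q=p+3$. Now $s_q=4$ and $s'_q=-2$, and $s'_i=2-s_i<0$ for as long as $s$ stays at least $3$. It does stay at least $3$ until two consecutive steps go down, so we are done if this never happens. Otherwise let $u>q$ be the first index with $y_u=y_{u+1}=-1$, and negate $x_u$ as well. Then $s'_i=-s_i-2$ for all $i\ge u+1$.

So $\cL(A)$ has length $2r-3$ and covering radius at most $4$, and Lemma~\ref{lem:realize} applies.
\end{proof}

\begin{theorem}\label{thm:all}
There are absolute constants $c,C,t_0>0$ such that for all $t_0\le t\le d$,
\[
c\,\min\{t^{4/3},\sqrt{dt}\}\ \le\ N(d,t)-2d\ \le\ C\sqrt{dt\log(2d/t)} .
\]
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:count} and Fact~\ref{fact:radon}. For the lower bound, there is a constant $K_0\ge1$ such that
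\begin{equation}\label{eq:uniform}
H(r,t)\ge2r+2\sqrt{rt}\qquad\text{whenever } K_0r^{3/5}\le t\le r .
\end{equation}
Indeed, counterexamples for arbitrarily large $K_0$ would form a sequence contradicting Theorem~\ref{thm:circle}.

Put $r=d+1$. By~\eqref{eq:uniform} we may assume $t<K_0r^{3/5}$. Let $r_1=\lfloor(t/(2K_0))^{5/3}\rfloor$, so that $r_1\le r/3$. If $t_0$ is large, then $K_0r_1^{3/5}\le t-4\le r_1$ and $r-r_1\ge3$. A Cartesian product of halfspace codes is a halfspace code, and its length, rank and covering radius are the sums of those of the factors. By~\eqref{eq:uniform} and Lemma~\ref{lem:four},
\[
H(r,t)\ge H(r_1,t-4)+H(r-r_1,4)\ge2r+2\sqrt{r_1(t-4)}-3\ge2r+c\,t^{4/3}.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}
\begin{example}
The code $\cR_1$ consists of the words $(-,+,+)$, $(-,+,-)$, $(-,-,-)$ and $(+,-,-)$. They form a path that uses each coordinate once, so no pair of coordinates is shattered. Each of the other four words is adjacent to this path.
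\end{example}

\begin{example}
The VC-dimension of a linear code equals its dimension. By sphere covering, a linear code of covering radius $\rho n$, with $\rho\le\frac12$, has VC-dimension at least $(1-h(\rho))n$. For $\rho=0.1$ this exceeds $0.53n$, while Corollary~\ref{cor:rate} gives $(0.2+o(1))n$.
\end{example}

\begin{example}
The table bounds $N(d,t)/d$ as $d\to\infty$ with $t/d$ fixed.
\begin{center}
\begin{tabular}{c|c|c|c}
$t/d$ & lower bound~\cite{GCL,Sob15} & Theorem~\ref{thm:circle} & upper bound~\eqref{eq:count}\\\hline
$0.01$ & $2.01$ & $2.30$ & $2.60$\\
$1$ & $3$ & $6.82$ & $9.10$
\end{tabular}
\end{center}
\end{example}

\section{Discussion}\label{sec:discussion}
Theorem~\ref{thm:one} and Corollary~\ref{cor:good} rule out any estimate $\VC(\cC^{+t})\le\VC(\cC)+O(t)$, even for asymptotically good codes. A blow-up argument for the packing problem of~\cite{HWS} that relies on such an estimate must therefore add only selected parts of the balls. We do not exclude that possibility, and we do not determine the rate function of~\cite{HWS}.

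For larger radii our results are not exact. In Theorem~\ref{thm:all} the two sides differ by a factor of order $\sqrt{\log(2d/t)}$ when $t\ge d^{3/5}$, and by more below that. The exponent $3/5$ comes from the spare columns used in the union bound, and we see no reason for it to be optimal. We do not know whether $N(d,t)-2d$ is bounded for each fixed $t$.

McMullen's problem also remains open, because we do not realize $\cR_D$ by halfspaces of rank close to $D$. Theorem~\ref{thm:one} does show that the VC-dimension of halfspaces, used alone, yields exactly $N(d,1)\le2d+4$, one more than Larman's bound. Any improvement of his bound must use further geometric information.

\begin{thebibliography}{99}
\bibitem{Bar} Yu.~Baryshnikov, GUEs and queues, \emph{Probab. Theory Related Fields} 119 (2001), 256--274.
\bibitem{BHMS} S.~Ben-David, S.~Hanneke, F.~Mansouri and A.~Shaeiri, Near-optimal sample complexity of deterministic agnostic PAC learning, arXiv:2611.13210.
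\bibitem{GCL} N.~Garc\'ia-Col\'in and D.~Larman, Projective equivalences of $k$-neighbourly polytopes, \emph{Graphs Combin.} 31 (2015), 1403--1422.
\bibitem{GW} P.~W.~Glynn and W.~Whitt, Departures from many queues in series, \emph{Ann. Appl. Probab.} 1 (1991), 546--572.
\bibitem{GTW} J.~Gravner, C.~A.~Tracy and H.~Widom, Limit theorems for height fluctuations in a class of discrete space and time growth models, \emph{J. Stat. Phys.} 102 (2001), 1085--1132.
\bibitem{HWS} S.~Hu, N.~Weinberger and O.~Shayevitz, On the VC-dimension of binary codes, \emph{SIAM J. Discrete Math.} 32 (2018); arXiv:1703.01586.
\bibitem{JPS} W.~Jockusch, J.~Propp and P.~Shor, Random domino tilings and the arctic circle theorem, arXiv:math/9801068.
\bibitem{Joh} K.~Johansson, Shape fluctuations and random matrices, \emph{Comm. Math. Phys.} 209 (2000), 437--476.
\bibitem{Larman} D.~G.~Larman, On sets projectively equivalent to the vertices of a convex polytope, \emph{Bull. London Math. Soc.} 4 (1972), 6--12.
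\bibitem{LW} J.~Lawrence and L.~Weinberg, Unions of oriented matroids, \emph{Linear Algebra Appl.} 41 (1981), 183--200.
\bibitem{RA} J.~L.~Ram\'irez Alfons\'in, Lawrence oriented matroids and a problem of McMullen on projective equivalences of polytopes, \emph{European J. Combin.} 22 (2001), 723--731.
\bibitem{Sauer} N.~Sauer, On the density of families of sets, \emph{J. Combin. Theory Ser. A} 13 (1972), 145--147.
\bibitem{Shelah} S.~Shelah, A combinatorial problem; stability and order for models and theories in infinitary languages, \emph{Pacific J. Math.} 41 (1972), 247--261.
\bibitem{Sob15} P.~Sober\'on, Equal coefficients and tolerance in coloured Tverberg partitions, \emph{Combinatorica} 35 (2015), 235--252.
\bibitem{Sob18} P.~Sober\'on, Robust Tverberg and colourful Carath\'eodory results via random choice, \emph{Combin. Probab. Comput.} 27 (2018); arXiv:1606.08790.
\end{thebibliography}
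\end{document}
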